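# The limits of lifted inference in probabilistic logic with independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies inference over arbitrarily large finite domains in the relational probabilistic logic (RRPL) networks of Cozman, de Campos and da Rocha. When no edge aggregates over individuals, one domain-free program decides satisfiability on all domains and gives the limiting probability bounds. When edges aggregate and combination functions are left unspecified, as the language allows, even coarse approximation is undecidable. For unary networks with fair roots and one single-variable sentence, no algorithm separates those satisfiable on some finite domain from those that stay unsatisfiable on all finite domains when root probabilities may range over $[0.01,0.99]$ and the sentence need only hold with probability $0.01$ at each individual. With binary roots and parameters tied across individuals, no algorithm separates inferences that tend to $[0,1]$ from inferences that always lie within $[0,0.01]$. The proofs combine an entropy lemma, which extracts permutations from independence relations, with the undecidability theorem behind the refutation of the Aldous–Lyons conjecture.

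*Keywords:* Probabilistic logic; Relational networks; Lifted inference; Sets of probability distributions; Undecidability

## 1. Introduction

In this paper, we examine probabilistic logic in which a graph states independence relations and the number of individuals is left open. Traditional probabilistic logic [24] accepts very general assessments, but often returns wide intervals. Cozman, de Campos and da Rocha [8] added graph-based independence to counter this inferential vacuity, and arrived at *Restricted Relational Probabilistic Logic* (RRPL) networks. Their inferences are computed by grounding. They proposed lifted inference [25] as another way to generate the multilinear program to be solved, and left its feasibility open. We address the domain-independent form of this question: can the inferences on large domains be obtained, at least roughly, by a computation that does not depend on the domain?

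There are two kinds of RRPL networks. In the first, an atom depends only on atoms about its own arguments. In the second, an atom may depend on the whole population, and the user need not say how these influences are combined. We show that the answer is yes for the first kind. For the second kind it is no in general, by the widest possible margin: even with tied parameters, no algorithm guarantees a smaller error for the limiting upper probability than always answering $1/2$.

Section 2 fixes the semantics and reviews related results. Section 3 treats networks without aggregation. In Section 4, we show that independence relations force a network to contain permutations of its domain, even when its assessments hold only approximately and on average. Section 5 derives the main theorems from this fact and from a theorem of Bowen, Chapman, Lubotzky and Vidick [5,6]. Proofs are collected in Appendix A.

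## 2. Relational networks and growing domains

### 2.1. RRPL networks

We follow [8, Definition 12], with the domain as a parameter. It consists of the constants, if any, and of individuals $[n]=\{1,\dots,n\}$. We write out the logical variables on edges, which are implicit in [8].

**Definition 1.** An *RRPL network* consists of a relational vocabulary, an acyclic graph $\mathcal G$ on its relations, a list of universal sentences, and a list of universally quantified assessments
$$aP(\varphi)\le P(\phi\wedge\varphi)\le bP(\varphi),$$
where $a,b$ are rational and $\phi,\varphi$ are quantifier-free. An edge has the form $s(\bar y)\to r(\bar x)$, where $\bar x$ lists distinct variables. It makes each grounding of $r(\bar x)$ a child of all compatible groundings of $s(\bar y)$. The edge is *local* if every variable of $\bar y$ occurs in $\bar x$, and *aggregating* otherwise.

A *Markov distribution* is a Bayesian network on the ground graph, with arbitrary tables. A *model* is a Markov distribution that satisfies all ground assessments and gives probability one to the sentences. In a network without constants, a model is *tied* if permuting the individuals leaves its family of tables unchanged. Tied models are exchangeable.

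Formulas may be put in conjunctive normal form, as required in [8], since their size does not matter here. Equalities and relations of arity zero are allowed in Section 3, and are not used afterwards.

**Example 2.** Take the vocabulary of [8, Examples 13 and 14]. The edge $\mathsf{AntarcticBird}(x)\to\mathsf{SameSpecies}(x,y)$ is local. The edge $\mathsf{Flies}(y)\to\mathsf{Sick}(x)$ aggregates. A relational Bayesian network [14] would attach a combination function, such as Noisy-OR, to the second edge. An RRPL network may leave that function open.

### 2.2. Brief comments on related results

Lower bounds for lifted inference usually concern running time when the domain size is part of the input [9,16]. The complexity of probabilistic satisfiability over a given finite graph is studied in [3]. These problems are decidable. For growing domains, convergence laws hold under suitable fixed combination functions [15,19]. Ge, Juba and Nilsson [13] reason over open universes with sum-of-squares proofs of bounded degree.

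First-order probabilistic logics with unrestricted quantification are highly undecidable [1]. Closer to us, Li [21] and Kühne and Yashfe [20] prove that conditional independence implication is undecidable, and Yashfe [27] does the same for membership in the closed entropic cone. From these works we borrow the plan of representing group actions by functional dependences among random variables. Their theorems concern exact questions, and do not by themselves exclude approximation to a prescribed accuracy. Uncomputability has recently been shown for Gaussian network capacity [28] and for quantum capacity [29]. Those results are close in spirit to ours, but concern other models and are not used here.

## 3. Networks without aggregation

Suppose all edges are local. Let $k\ge1$ bound the arities, and let $m\ge k$ bound the number of logical variables in any sentence or assessment. Let $\theta$ be a ground formula about the constants, and let $\overline P_n(\theta)$ be its largest probability over the models with $n$ individuals.

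Call a family of tables *order-tied* if two atoms have the same table whenever an increasing map between their individuals, fixing the constants, takes one atom to the other. Let $\Pi$ be the program that maximizes $P(\theta)$ over the order-tied models with $m$ individuals. It is the multilinear program of a fixed ground network, with some variables equated. Write $\log^{(j)}$ for the $j$-fold logarithm, with $\log^{(0)}n=n$.

**Theorem 3.** *Suppose all edges are local.*

(a) *The network has a model for every $n$ if and only if $\Pi$ is feasible. Otherwise, it has a model exactly for the $n$ below a computable bound.*

(b) *If $\Pi$ is feasible, then $\overline P_n(\theta)$ is nonincreasing and converges to the optimum $v$ of $\Pi$, a computable algebraic number. Moreover, $\overline P_n(\theta)-v=O((\log^{(k-1)}n)^{-c})$, where $c>0$ and the implied constant depend on the network and query.*

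(c) *For each $k$ there are a network of arity $k$ and a query with $\overline P_n(\theta)-v=\Omega((\log^{(k-1)}n)^{-2})$.*

Thus approximate inference takes time independent of $n$: find a size at which the gap is within the tolerance, and answer $v$ for all larger sizes. The proof adapts Ramsey's decision procedure for universal sentences [26]. It uses the fact that models without aggregation restrict to subdomains, as in [17].

One aggregating edge is enough to defeat this argument.

**Example 4.** Take binary roots $R,R'$ and the sentence $R(x,y)\leftrightarrow R'(x,y)$. Independent atoms that are equal must be deterministic. Add a root $c(x)$ of probability $1/2$, and a local child $s(x,y)$ of $R(x,y)$ and $c(x)$ that equals their conjunction. Finally, add the edge $s(x,y)\to t(x)$ and the sentence $t(x)\leftrightarrow c(x)$. The atom $t(x)$ can recover $c(x)$ only if $R(x,y)$ holds for some $y$. So the network expresses $\forall x\exists y\,R(x,y)$.

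This simulation is fragile. If the atoms of $R$ and $R'$ are true with a tiny probability, then on a large domain every ground constraint can be nearly satisfied. One might therefore hope that a small tolerance makes aggregation harmless. The next two sections show that it does not.

## 4. From independence to permutations

### 4.1. Testing permutations

Let $A$ be a finite nonempty set, and consider the free group on $A$, with identity $e$. An *action* on $[n]$ assigns a permutation $\sigma_a$ to each $a\in A$. It extends to words by $\sigma_{uv}=\sigma_u\circ\sigma_v$. Let $W$ be the set of reduced words up to some length, and let $\mathcal F$ be a family of subsets of $W$. An individual $x$ is *good* if
$$\{w\in W:\sigma_wx=x\}\in\mathcal F,$$
and *bad* otherwise. We rely on the following result, whose proof strengthens $\mathrm{MIP}^*=\mathrm{RE}$ [18].

**Theorem 5** ([5, Theorems 7.3 and 7.4]; [6, Theorem 1.1]). *From a Turing machine $M$ one can compute $A$, $W$, $\mathcal F$ and a rational $\lambda>0$ such that:*

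(a) *if $M$ halts, some action on a nonempty finite set has no bad individuals;*

(b) *if $M$ does not halt, every action on $[n]$, for every $n$, has at least $\lambda n$ bad individuals.*

The result is phrased in [5] for *subgroup tests*, which examine the stabilizer of a random individual through a random challenge. To obtain the form above, take $W$ to contain all words in the challenges, and let $\mathcal F$ consist of the sets that pass every challenge of positive probability. The value of an action in the test is at least its fraction of good individuals, and equals one only if all individuals are good.

### 4.2. An entropy lemma

Unary relations cannot name a permutation, so we need an indirect way to obtain one. Take two lists of random strings, $X$ and $Y$. Suppose a random half of $X$ carries the same information as some part of $Y$, where that part is chosen without looking at the strings. This happens when $Y$ is a rearrangement of $X$. The next lemma says that the choice must essentially follow a rearrangement, even if a small linear amount of information is lost.

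Entropies are in bits, and $X_K=(X_i)_{i\in K}$.

**Lemma 6.** *Let $B\ge1$ be an integer, and let $\alpha_1,\dots,\alpha_N$ and $\beta_1,\dots,\beta_N$ be two lists of integers in $[B,2B)$ with the same sum $s$. Let $X_i$ and $Y_j$ be random bit strings of lengths $\alpha_i$ and $\beta_j$. Let $I,J$ be random subsets of $[N]$, with $(I,J)$ independent of $(X,Y)$. Suppose that each of*
$$s-H(X),\qquad N-H(I),\qquad H(X_I\mid Y_J,I,J),\qquad H(Y_J\mid X_I,I,J)$$
*is at most $\varepsilon N$. Then some fixed permutation $\pi$ of $[N]$ satisfies*
$$\#\{i:\beta_{\pi(i)}\ne\alpha_i\}+\mathbb E\,|\pi(I)\,\triangle\,J|\le c\sqrt\varepsilon\,N,$$
*where $c$ is computable from $B$ alone.*

Since $\pi$ preserves most lengths, we can use the lengths to carry labels from one individual to another.

### 4.3. The network of a machine

Fix $M$, and take $A,W,\mathcal F,\lambda$ from Theorem 5. Choose $L\ge1$ with $|W|2^{-L}\le\lambda/2$. A *name* is a pair consisting of a color in $\{1,\dots,|W|\}$ and an identifier in $\{0,1\}^L$. A *tile* is a map $t$ from $W$ to names such that
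$$\{w\in W:t(w)=t(e)\}\in\mathcal F. \tag{1}$$
The tile of $x$ is meant to list the names of the individuals $\sigma_wx$. We assume that a tile exists. Otherwise $M$ does not halt, by the proof of Lemma 8, and we use a single root and a contradictory formula in place of the construction below.

For $a\in A$, put $W_a=\{u\in W:ua\in W\}$. A *label* is a generator $a$ together with a list of names indexed by $W_a$. Let $B$ be twice the number of labels, and let $\langle\cdot\rangle$ number the labels bijectively by the integers in $[B,3B/2)$. A *port* is an element of $A\times\{+,-\}$. Each tile gives two lengths to each port:
$$\alpha(t,a,+)=\langle a,(t(ua))_{u\in W_a}\rangle,\qquad \beta(t,a,+)=\langle a,(t(u))_{u\in W_a}\rangle,$$
$$\alpha(t,a,-)=3B-1-\alpha(t,a,+),\qquad \beta(t,a,-)=3B-1-\beta(t,a,+).$$
All lengths lie in $[B,2B)$, and a length determines its port and its label. For every tile, the $\alpha$-lengths and the $\beta$-lengths both sum to $|A|(3B-1)$.

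The graph $\mathcal G_M$ has ten blocks of unary relations. Each relation is a child of every relation in the listed parent blocks, and there are no other edges.

| Block | Content at one individual | Parent blocks |
|---|---|---|
| $C$ | $L$ bits | none |
| $S$ | $2B$ bits per port | none |
| $I$ | one bit per port | none |
| $T$ | bits denoting a tile | $C$ (aggregating) |
| $S'$ | $2B$ bits per port | $S$ (aggregating) |
| $J$ | one bit per port | $I$ (aggregating) |
| $U$ | $2B$ bits per port | $T,S,I$ (local) |
| $V$ | $2B$ bits per port | $T,S',J$ (local) |
| $\widehat U$ | $2B$ bits per port | $V$ (aggregating) |
| $\widehat V$ | $2B$ bits per port | $U$ (aggregating) |

Only the sizes of the blocks depend on $M$, and no directed path has more than two aggregating edges. The bits of $T$ at $x$ denote a tile $T_x$ through a fixed surjection onto the tiles.

A *position* is a pair formed by an individual and a port, so there are $N=2|A|n$ positions. We view $I$ and $J$ as sets of positions. For a position $i=(x,q)$, put $\alpha_i=\alpha(T_x,q)$ and $\beta_i=\beta(T_x,q)$, and define:

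- $X_i$ as the first $\alpha_i$ bits of $S_i$, and $Y_i$ as the first $\beta_i$ bits of $S'_i$;
- $U^*_i$ as $X_i$ padded with zeros to length $2B$ if $i\in I$, and as the zero string otherwise;
- $V^*_i$ in the same way from $Y_i$ and $J$.

These strings are functions of the atoms about $x$. The quantifier-free formula $\psi(x)$ states that the identifier in $T_x(e)$ is $C(x)$, and that
$$U_i=\widehat U_i=U_i^*,\qquad V_i=\widehat V_i=V_i^*\qquad\text{for all positions } i \text{ of } x.$$

**Definition 7.** The *defect* of a Markov distribution $P$ for $\mathcal G_M$ on $[n]$ is
$$\frac1n\sum_{x\in[n]}\Big(P(\neg\psi(x))+\sum_{r\text{ root}}\big|P(r(x))-\tfrac12\big|\Big).$$

**Lemma 8.** *If $M$ halts, then on some number $n_0$ of individuals there is a Markov distribution of defect zero.*

**Lemma 9.** *From $M$ one can compute a rational $\varepsilon_0>0$ such that, if $M$ does not halt, every Markov distribution for $\mathcal G_M$ on every finite domain has defect at least $\varepsilon_0$.*

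## 5. The undecidability of approximate reasoning

The gap $\varepsilon_0$ may be tiny, but it can be amplified. We obtain our two main theorems, one on satisfiability and one on inference. Fix a rational $\delta\in(0,1/2)$.

**Theorem 10.** *From a Turing machine $M$ one can compute an RRPL network of the following form. All relations are unary, and every directed path has at most two aggregating edges. The assessments are $\forall x:P(r(x))=1/2$ for the roots $r$. There is one sentence, $\forall x:\Psi(x)$, with $\Psi$ quantifier-free.*

(a) *If $M$ halts, the network has a model for all multiples $n$ of some $n_0$.*

(b) *If $M$ does not halt, the network has no model on any finite domain, even when the assessments are weakened to $\forall x:\delta\le P(r(x))\le1-\delta$ and the sentence is weakened to $\forall x:P(\Psi(x))\ge\delta$.*

Lifted algorithms normally assume that individuals are interchangeable and that the input is consistent. These assumptions do not remove the difficulty.

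**Theorem 11.** *From a Turing machine $M$ one can compute a quantifier-free formula $\Psi(x)$ and an RRPL network of the following form. All relations are unary, except for some binary roots, and every directed path has at most two aggregating edges. There are no sentences, and the assessments just give probability $1/2$ to each root atom.*

*For every $n$ there are tied models, and the lower probability of $\Psi(1)$ over them is zero. The upper probability $p_n$ over tied models satisfies:*

(a) *if $M$ halts, then $p_n\to1$;*

(b) *if $M$ does not halt, then $p_n\le\delta$ for every $n$.*

So no algorithm can tell whether independence has produced a sharp inference or has left it asymptotically vacuous.

**Corollary 12.** *Consider networks and queries of the form in Theorem 11, with tied models, and fix $\tau<1/2$.*

(a) *No algorithm estimates $\limsup_np_n$ within $\tau$.*

(b) *No algorithm finds a domain size $n'$ with $|p_{n'}-\limsup_np_n|\le\tau$.*

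(c) *Take any sound, recursively enumerable calculus for bounds that hold on all finite domains. There is a network for which $P(\Psi(1))\le\delta$ holds on all finite domains, but the calculus does not derive $P(\Psi(1))\le1-\delta$.*

Part (a) excludes every effective translation into a polynomial program in which $n$ occurs only as a numerical parameter, because quantifier elimination would compute the limit of such a program.

Two restrictions in these theorems cannot be tightened. Theorem 10 fails with one aggregating edge per path, and Theorem 11 fails without binary roots. In both cases the problem reduces to a propositional network.

**Proposition 13.** *Take a unary network without constants, whose only constraints give probability $1/2$ to each root atom. Let $v_1$ be the upper probability of a quantifier-free formula $\phi(x)$ on a domain with one individual. On every domain, some tied model has $P(\phi(x))=v_1$. Moreover:*

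(a) *if every directed path has at most one aggregating edge, then $P(\phi(x))\le v_1$ in every model;*

(b) *for any graph, tied models on $n\ge2$ individuals satisfy $P(\phi(x))\le v_1+O(\sqrt{(\log n)/n})$.*

## 6. Conclusion

Domain-independent inference in RRPL networks depends on aggregation. Without it, one program gives the limiting bounds, although grounding may approach them at an iterated-logarithmic rate. With it, very small fragments of the language already admit no approximation.

The negative results need no quantifier alternation, and they survive large perturbations of the assessments. They come from the Markov condition together with the freedom to leave combination functions unspecified. They do not apply when all combination functions are fixed, and they do not bound the running time for a given domain size.

Two questions remain. One is whether approximate inference is decidable for tied models of higher arity with one aggregating edge per path. The other is whether a single network of the form in Theorem 11 can have an uncomputable limit.

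## Appendix A. Proofs

**Proof of Theorem 3.** All edges are local, so the atoms over a subdomain that contains the constants form an ancestral set. Hence models restrict to models, and $\overline P_n(\theta)$ is nonincreasing. A ground constraint mentions at most $m$ individuals. It amounts to non-strict polynomial inequalities in the tables of the atoms over those individuals and the constants. A feasible point of $\Pi$ therefore defines a model for every $n$, with the same value of $P(\theta)$.

Conversely, take a model on $[n]$, and round its table entries to multiples of $1/\ell$. Color each set $\{a_1<\dots<a_k\}$ by the rounded tables of all atoms over that set and the constants, with $a_i$ renamed $i$. There are $(\ell+1)^{O(1)}$ colors. By the Erdős–Rado bound for Ramsey's theorem [10], there is a set of $m+k$ individuals whose $k$-subsets all have the same color, provided that $\log^{(k-1)}n\ge(\ell+1)^{c_1}$. Here $c_1$ depends only on the network.

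Keep the first $m$ individuals of this set. Any $j\le k$ of them form the initial segment of a $k$-subset of the homogeneous set. So the rounded tables on these $m$ individuals are order-tied. They violate the constraints of $\Pi$ by $O(1/\ell)$, and they change $P(\theta)$ by $O(1/\ell)$.

If models exist for all $n$, let $\ell\to\infty$. Compactness shows that $\Pi$ is feasible and that $\overline P_n(\theta)\to v$. Feasibility and optima of these programs are computable by quantifier elimination over the reals [4]. If $\Pi$ is infeasible, we find the first size without a model by testing $n=1,2,\dots$. This proves (a) and the convergence in (b).

For the rate, consider the cube of order-tied tables. Let $g\ge0$ be the largest violation of a constraint, and let $f=\max(0,P(\theta)-v)$. These are continuous semialgebraic functions on a compact set, and $f$ vanishes wherever $g$ does. Łojasiewicz's inequality [4, Corollary 2.6.7] gives $f=O(g^{c_2})$ for some $c_2\in(0,1]$. Hence $\overline P_n(\theta)-v=O(\ell^{-c_2})$, and the largest admissible $\ell$ gives (b).

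For (c), take a graph without edges, with relations $r,r'$ of arity $k$ and $Q,F_1,F_2$ of arity zero. Assess $P(F_1)=P(F_2)=1/2$. Write $\bar x=(x_1,\dots,x_k)$ and $\bar y=(x_2,\dots,x_{k+1})$. Identifying truth values with $0$ and $1$, let $\phi$ express
$$2F_1+F_2<2+(r(\bar x)-r(\bar y))(r'(\bar x)-r'(\bar y))-Q.$$
Let $\varphi$ be $\bigwedge_i x_i\ne x_{i+1}$, and assess $P(\phi\wedge\varphi)\ge P(\varphi)/2$. If $p,p'$ give the probabilities of the atoms of $r,r'$, this says that, whenever $\varphi$ holds,
$$(p(\bar x)-p(\bar y))(p'(\bar x)-p'(\bar y))\ge P(Q).$$
For order-tied tables, an increasing tuple gives $P(Q)=0$. So $v=0$ for the query $Q$.

On $[n]$ we use the coloring of Cole and Vishkin [7], on tuples whose consecutive entries differ. Put $\chi_1(x)=x$. Let $\chi_{j+1}(x_1,\dots,x_{j+1})$ consist of the first binary position where $\chi_j(x_1,\dots,x_j)$ and $\chi_j(x_2,\dots,x_{j+1})$ differ, together with the digit of the former at that position. By induction, $\chi_k(\bar x)\ne\chi_k(\bar y)$ whenever $\varphi$ holds, and $\chi_k$ has $q=O(\log^{(k-1)}n)$ colors. Number these colors $1,\dots,q$, and set $p=p'=\chi_k/q$, with arbitrary values on other tuples. This gives a model with $P(Q)=q^{-2}$. □

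**Proof of Lemma 6.** If $\varepsilon>1$, any permutation will do. Assume $\varepsilon\le1$, and put $\eta=\sqrt\varepsilon$. All implied constants are computable from $B$. Write $\alpha(K)=\sum_{i\in K}\alpha_i$, and likewise for $\beta$.

Let $\mathbf K$ be a uniformly random subset of $[N]$. We use Marton's transportation inequality [22] in the following form. If $N-H(I)\le\varepsilon N$, and a set function $f$ changes by at most $b$ when one element is added or removed, then
$$|\mathbb Ef(I)-\mathbb Ef(\mathbf K)|\le b\sqrt\varepsilon\,N. \tag{A.1}$$

*Step 1: both lists have nearly full entropy.* Put $f(K)=H(X_K\mid Y)$. By independence,
$$\mathbb Ef(I)=H(X_I\mid Y,I,J)\le\varepsilon N.$$
So $\mathbb Ef(\mathbf K)=O(\eta N)$ by (A.1). The complement $\mathbf K^c$ is also uniform, and $H(X\mid Y)\le f(\mathbf K)+f(\mathbf K^c)$. Hence $H(X\mid Y)=O(\eta N)$, and $H(Y)\ge s-O(\eta N)$. By subadditivity, uniformly in $K$,
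$$H(X_K)=\alpha(K)+O(\eta N),\qquad H(Y_K)=\beta(K)+O(\eta N). \tag{A.2}$$
The last two hypotheses now give
$$H(X_I,Y_J\mid I,J)=\mathbb E\alpha(I)+O(\eta N)=\mathbb E\beta(J)+O(\eta N). \tag{A.3}$$

*Step 2: a submodular function that is small everywhere.* Define
$$G(K,K')=H(X_K,Y_{K'})-\tfrac12\alpha(K)-\tfrac12\beta(K'),\qquad g(K)=\min_{K'}G(K,K').$$
The function $G$ is submodular on pairs of sets. Applying this to minimizers shows that $g$ is submodular. Also, $g$ changes by at most $B$ when one element changes.

A joint entropy is at least the mean of the two marginal entropies. So (A.2) gives a constant $c_1$ such that $\bar g=g+c_1\eta N$ is nonnegative. By (A.3), $\mathbb Eg(I)\le\mathbb EG(I,J)=O(\eta N)$. Hence $\mathbb E\bar g(\mathbf K)=O(\eta N)$ by (A.1).

We now use the bound of [12] on the maximum of a nonnegative submodular function. Fix $K$. The sets $\mathbf K$ and $\mathbf K\triangle K^c$ are uniform and intersect in $\mathbf K\cap K$, so $\mathbb E\bar g(\mathbf K\cap K)\le2\,\mathbb E\bar g(\mathbf K)$. The sets $\mathbf K\cap K$ and $K\setminus\mathbf K$ have the same law and have union $K$, so $\bar g(K)\le4\,\mathbb E\bar g(\mathbf K)$. Thus $|g(K)|=O(\eta N)$ for all $K$.

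*Step 3: conditioning on a few strings.* This step is in the spirit of the pinning lemma of [23]. Let $K_0$ maximize $g(K)-|K|/8$. Comparison with the empty set gives $|K_0|=O(\eta N)$, and maximality gives
$$g(K_0\cup\{i\})-g(K_0)\le\tfrac18\qquad\text{for all } i.$$
Put $\kappa=1-1/(8B)$, and let $K_1$ minimize $H(X_{K_0},Y_{K'})-\kappa\beta(K')$ over $K'$. Comparison with the empty set and (A.2) give $(1-\kappa)\beta(K_1)\le\alpha(K_0)+O(\eta N)$. Therefore $Z=(X_{K_0},Y_{K_1})$ has entropy $O(\eta N)$. By minimality,
$$H(Y_F\mid Z)\ge\kappa\beta(F)\qquad\text{whenever } F\cap K_1=\emptyset. \tag{A.4}$$

For $i\notin K_0$, choose $K'$ attaining $g(K_0\cup\{i\})$, and put $F_i=K'\setminus K_1$. Submodularity gives
$$G(K_0\cup\{i\},K_1\cup F_i)-G(K_0,K_1)\le G(K_0\cup\{i\},K')-G(K_0,K'\cap K_1).$$
The right side is at most $g(K_0\cup\{i\})-g(K_0)\le1/8$. That is,
$$H(X_i,Y_{F_i}\mid Z)\le\tfrac12\alpha_i+\tfrac12\beta(F_i)+\tfrac18. \tag{A.5}$$

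*Step 4: the permutation.* Call $i$ *regular* if $H(X_i\mid Z)\ge\alpha_i-1/8$. A regular index is not in $K_0$. The nonnegative numbers $\alpha_i-H(X_i\mid Z)$ sum to at most $s-H(X)+H(Z)$, so all but $O(\eta N)$ indices are regular.

Let $i$ be regular. From (A.5) we get $\beta(F_i)\ge\alpha_i-1/2$. From (A.4) and (A.5) we get
$$\Big(1-\frac1{4B}\Big)\beta(F_i)\le\alpha_i+\tfrac14.$$
If $\beta(F_i)\ge\alpha_i+1$, the left side would be at least $\alpha_i+1/2$, because $\alpha_i+1\le2B$. By integrality, $\beta(F_i)=\alpha_i$. All lengths lie in $[B,2B)$, so $F_i$ is a singleton $\{p(i)\}$, with $\beta_{p(i)}=\alpha_i$. Now (A.4), (A.5) and regularity give
$$H(X_i\mid Y_{p(i)},Z)\le\tfrac38,\qquad H(Y_{p(i)}\mid X_i,Z)\le\tfrac14. \tag{A.6}$$

Let $R$ contain one index from each nonempty fiber of $p$, and let $d$ be the number of regular indices outside $R$. For each such index $i$, some $i'\in R$ has $p(i')=p(i)$. Then (A.6) gives $H(X_i\mid X_{i'},Z)\le5/8\le\alpha_i-3/8$. By the chain rule,
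$$H(X)\le H(Z)+s-\tfrac38d,$$
so $d=O(\eta N)$. Extend the injection $p|_R$ to a permutation $\pi$. It preserves lengths on $R$, and $|R^c|=O(\eta N)$.

*Step 5: the set $J$ follows the permutation.* Fix sets $K,K'$, and let $F=\{i\in R\setminus K:\pi(i)\in K'\}$. By (A.2) and (A.6),
$$\alpha(K)+|F|-O(\eta N)\le H(X_{K\cup F})\le H(X_K,Y_{K'})+H(Z)+\tfrac38|F|.$$
Average this over $(K,K')=(I,J)$, and use (A.3). With $J^*=\pi^{-1}(J)$, we obtain $\mathbb E|J^*\setminus I|=O(\eta N)$.

Also $\alpha(J^*)=\beta(J)+O(\eta N)$, so (A.3) gives $\mathbb E\alpha(J^*)=\mathbb E\alpha(I)+O(\eta N)$. Hence
$$\mathbb E|I\setminus J^*|\le\mathbb E\alpha(I\setminus J^*)=\mathbb E\alpha(J^*\setminus I)+O(\eta N)=O(\eta N).$$
Thus $\mathbb E|\pi(I)\triangle J|=O(\eta N)$. □

**Proof of Lemma 8.** Take an action on $[n_0]$ without bad individuals. Join $x$ to each $\sigma_wx\ne x$ with $w\in W$. The set $W$ contains $e$ and is closed under inverses, so this graph has degrees below $|W|$. Color it properly with $|W|$ colors.

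Make all roots fair. Let $\nu(x)$ be the name formed by the color of $x$ and the identifier $C(x)$, and set $T_x(w)=\nu(\sigma_wx)$. The coloring ensures that $T_x(w)=T_x(e)$ exactly when $\sigma_wx=x$. So $T_x$ is a tile.

Define $\pi(x,a,\pm)=(\sigma_ax,a,\pm)$. Since $T_x(ua)=T_{\sigma_ax}(u)$ for $u\in W_a$, we have $\beta_{\pi(i)}=\alpha_i$ at every position. Set $S'_{\pi(i)}=S_i$ and $J=\pi(I)$, so that $V^*_{\pi(i)}=U^*_i$. Finally set $U=U^*$, $V=V^*$, $\widehat U_i=V_{\pi(i)}$ and $\widehat V_{\pi(i)}=U_i$. Every non-root atom is a function of its parents, and $\psi(x)$ holds for all $x$. □

**Proof of Lemma 9.** Take a Markov distribution on $[n]$ with defect $\varepsilon\le1$. We construct an action with at most $(\lambda/2+O(\varepsilon^{1/4}))n$ bad individuals. All implied constants are computable from $M$.

*Step 1: entropy bounds.* The three groups $(C,T)$, $(S,S')$ and $(I,J)$ are disjoint ancestral sets, so they are mutually independent. Root atoms are independent, and a bit of probability $p$ has entropy at least $1-2|p-1/2|$. Hence any fixed set of $b$ root atoms has entropy at least $b-2\varepsilon n$.

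Two sequences over a fixed alphabet that differ at no more than $\varepsilon n$ individuals in expectation have conditional entropy $O(\sqrt\varepsilon\,n)$, by Fano's inequality. The atoms of $\widehat U$ have no children, and their parents are the atoms of $V$. So $\widehat U$ is independent of $U^*$ given $V$, and
$$H(U^*\mid V^*)\le H(V\mid V^*)+H(U^*\mid V)\le H(V\mid V^*)+H(U^*\mid\widehat U)=O(\sqrt\varepsilon\,n).$$
In the same way, $H(V^*\mid U^*)=O(\sqrt\varepsilon\,n)$.

For each assignment $\mathbf t$ of tiles with positive probability, define $\varepsilon_{\mathbf t}$ by
$$\varepsilon_{\mathbf t}N=2\varepsilon n+H(X_I\mid Y_J,I,J,T=\mathbf t)+H(Y_J\mid X_I,I,J,T=\mathbf t).$$
Given $(T,I,J)$, the variables $X_I$ and $U^*$ determine each other, and so do $Y_J$ and $V^*$. Thus $\mathbb E\varepsilon_T=O(\sqrt\varepsilon)$. With $\gamma=\varepsilon^{1/4}$, Jensen's inequality gives $\mathbb E\sqrt{\varepsilon_T}=O(\gamma)$.

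*Step 2: one permutation for all tile assignments.* Given $T=\mathbf t$, the lengths are fixed and have equal sums, $X$ is a fixed set of root atoms, and $(I,J)$ is independent of $(X,Y)$. So Lemma 6 applies with $\varepsilon_{\mathbf t}$, and gives a permutation $\pi_{\mathbf t}$. Choose $\mathbf t_0$ with $\varepsilon_{\mathbf t_0}\le\mathbb E\varepsilon_T$, and put $\pi=\pi_{\mathbf t_0}$.

The law of $(I,J)$ does not depend on $\mathbf t$. Hence the triangle inequality gives
$$\mathbb E|\pi_{\mathbf t}(I)\triangle\pi(I)|=O\big((\sqrt{\varepsilon_{\mathbf t}}+\gamma)n\big).$$
The function $K\mapsto|\pi_{\mathbf t}(K)\triangle\pi(K)|$ changes by at most two when one element changes. Its mean over uniform sets is half the number of positions where $\pi_{\mathbf t}$ and $\pi$ differ. By (A.1), that number is $O((\sqrt{\varepsilon_{\mathbf t}}+\gamma)n)$. Averaging over $\mathbf t$, we obtain
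$$\mathbb E\,\#\{i:\beta_{\pi(i)}\ne\alpha_i\}=O(\gamma n). \tag{A.7}$$
Here the lengths are random, but $\pi$ is not.

*Step 3: the action.* For $a\in A$, set $\sigma_ax=y$ whenever $\pi(x,a,+)=(y,a,+)$. This is a partial injection, which we extend to a permutation of $[n]$. Suppose the lengths agree at $i=(x,a,+)$, that is, $\beta_{\pi(i)}=\alpha_i$. A length determines its port and its label. So $\pi(i)=(\sigma_ax,a,+)$, and
$$T_x(ua)=T_{\sigma_ax}(u)\qquad\text{for all } u\in W_a. \tag{A.8}$$
By (A.7), the expected number of pairs $(x,a)$ where (A.8) fails is $O(\gamma n)$.

Put $\nu(x)=T_x(e)$. We claim that, for each $w\in W$,
$$\mathbb E\,\#\{x:T_x(w)\ne\nu(\sigma_wx)\}=O(\gamma n). \tag{A.9}$$
We use induction on the length of $w$, the case $w=e$ being trivial. If $w=ua$ with $u$ shorter, combine (A.8) with the claim for $u$ at $\sigma_ax$. If $w=ua^{-1}$ with $u$ shorter, then $w\in W_a$. In that case (A.8) at $\sigma_a^{-1}x$ reads $T_{\sigma_a^{-1}x}(u)=T_x(w)$, and we use the claim for $u$ at $\sigma_a^{-1}x$. The expected numbers of exceptions add, because $\sigma_a$ is a permutation.

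*Step 4: few individuals are bad.* Say that $x$ has a *collision* if $\sigma_wx\ne x$ and $\nu(\sigma_wx)=\nu(x)$ for some $w\in W$. For fixed $y\ne x$, the strings $C(x)$ and $C(y)$ are independent. Hence
$$P(\nu(x)=\nu(y))\le2^{-L}+\sum_{r\text{ root}}\big|P(r(x))-\tfrac12\big|+P(\neg\psi(x))+P(\neg\psi(y)).$$
So the expected number of individuals with a collision is at most $|W|(2^{-L}+2\varepsilon)n$.

Suppose that, in some outcome, $x$ has no collision and $T_x(w)=\nu(\sigma_wx)$ for all $w\in W$. Then
$$\{w\in W:\sigma_wx=x\}=\{w\in W:T_x(w)=T_x(e)\},$$
which lies in $\mathcal F$ by (1). So $x$ is good. By (A.9) and the choice of $L$, the number of bad individuals is at most $(\lambda/2+c\,\varepsilon^{1/4})n$, for a computable integer $c\ge1$.

If $M$ does not halt, Theorem 5 forces $c\,\varepsilon^{1/4}\ge\lambda/2$. We can take $\varepsilon_0=\min\{1,(\lambda/(2c))^4\}$. □

**Proof of Theorem 10.** Let $\rho$ be the number of roots of $\mathcal G_M$, and choose $k\ge1$ with $\rho(1-2\delta)^k\le\varepsilon_0/2$. Give each root $r$ new parents $r_1,\dots,r_k$ through local edges. Let $\psi'(x)$ be the conjunction of $\psi(x)$ with the formulas $r(x)\leftrightarrow r_1(x)\oplus\dots\oplus r_k(x)$.

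Put $\varepsilon_1=\varepsilon_0/(2(1+\rho))$, and choose $m$ with $(1-\varepsilon_1)^m<\delta$. The network consists of $m$ disjoint copies of the enlarged graph. The formula $\Psi$ is the conjunction of the copies $\psi'_1,\dots,\psi'_m$.

Suppose $M$ halts, and let $n$ be a multiple of $n_0$. Make the new roots fair, and let the old roots be their parities. Split the domain into groups of $n_0$ individuals, and use Lemma 8 in each group and each copy. This gives a model.

Suppose $M$ does not halt. Take a Markov distribution in which all root atoms have probabilities in $[\delta,1-\delta]$, and consider one copy. The parity of $k$ independent such bits has probability within $(1-2\delta)^k$ of $1/2$. So each old root satisfies
$$\big|P(r(x))-\tfrac12\big|\le(1-2\delta)^k+P(\neg\psi'(x)).$$
Each new atom has only one child, so the marginal on the old atoms is a Markov distribution for $\mathcal G_M$. Lemma 9 gives
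$$\varepsilon_0\le\frac{\varepsilon_0}2+\frac{1+\rho}n\sum_xP(\neg\psi'(x)).$$
Thus the average of $P(\neg\psi'_j(x))$ over $x$ is at least $\varepsilon_1$ in every copy $j$. Some $x$ then has $\sum_jP(\neg\psi'_j(x))\ge m\varepsilon_1$. The copies are independent, so the inequality of arithmetic and geometric means gives $P(\Psi(x))\le(1-\varepsilon_1)^m<\delta$. □

**Proof of Theorem 11.** Add to $\mathcal G_M$ a binary root $D$, with an edge $D(y,z)\to r(x)$ for every non-root $r$. Paths still have at most two aggregating edges. Choose $m$ with $(1-\varepsilon_0)^m\le\delta$. Take $m$ disjoint copies of this graph, each with its own binary root, and let $\Psi$ be the conjunction of the copies of $\psi$. Constant tables that make $U$ false and $\widehat U$ true give a tied model with $P(\Psi(1))=0$.

Suppose $M$ does not halt. Take a tied model, and consider one copy. Given any value of $D$, the other atoms have a Markov distribution for $\mathcal G_M$ with fair roots. By Lemma 9 and averaging over $D$, the mean of $P(\psi(x))$ over $x$ is at most $1-\varepsilon_0$. Exchangeability gives $P(\psi(1))\le1-\varepsilon_0$. The copies are independent, so $P(\Psi(1))\le\delta$.

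Suppose $M$ halts. On $[n]$, use the tables from Lemma 8 in $\lfloor n/n_0\rfloor$ disjoint groups, and make the remaining non-root atoms false. Then $\psi$ fails at fewer than $n_0$ individuals. We tie these tables by means of $D$.

Choose one representative from each isomorphism class of binary relations on $[n]$. If $D$ has no nontrivial automorphism, there is a unique isomorphism from $D$ to its representative. Every non-root atom renumbers the individuals by this isomorphism, and then applies the tables above. If $D$ has a nontrivial automorphism, all non-root atoms are false. Uniqueness of the isomorphism makes this model tied.

The graph with edge indicators $D(y,z)\oplus D(z,y)$ is uniformly random, so it has no nontrivial automorphism with probability tending to one [11]. The same then holds for $D$. By exchangeability, $P(\psi(1))\ge(1-o(1))(1-n_0/n)$. Using this model in every copy gives $p_n\to1$. □

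**Proof of Corollary 12.** For (a), apply Theorem 11 with $\delta<1-2\tau$. An estimate within $\tau$ is at least $1-\tau$ if $M$ halts, and at most $\delta+\tau<1-\tau$ otherwise. It would decide halting.

For (b), each $p_n$ is computable by quantifier elimination, so such a domain size would contradict (a).

For (c), suppose there is no such network. By Theorem 11 and soundness, the calculus derives $P(\Psi(1))\le1-\delta$ for the network of $M$ exactly when $M$ does not halt. The non-halting machines would then be recursively enumerable, a contradiction. □

**Proof of Proposition 13.** Independent copies of an optimal one-individual model form a tied model with value $v_1$.

For (a), call a relation *basic* if no directed path ending in it contains an aggregating edge. By hypothesis, every aggregating edge starts at a basic relation. The basic atoms of different individuals form independent groups. Fix $x$, and condition on the basic atoms of all other individuals. These form an ancestral set, and include every parent of an atom of $x$ that is not itself about $x$. So the atoms of $x$ now follow a one-individual model, and $\phi(x)$ has conditional probability at most $v_1$.

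For (b), let $\omega_x$ list the truth values at $x$ in a truth assignment $\omega$, and let $h(\omega)$ be the histogram of these lists. In a tied model, the table of $r(x)$ is a function of the parent values at $x$ and of $h(\omega)$, and this function is the same for all $x$. Fixing its second argument at $h$, and filling undefined entries arbitrarily, gives a one-individual model $P_h$. Therefore
$$P(\omega)=\prod_xP_{h(\omega)}(\omega_x)\le\sum_h\prod_xP_h(\omega_x).$$
There are $(n+1)^{O(1)}$ histograms, and $P_h(\phi)\le v_1$ for each of them. By Hoeffding's inequality, the fraction of individuals satisfying $\phi$ exceeds $v_1+t$ with probability at most $(n+1)^{O(1)}e^{-2nt^2}$. By exchangeability, the expectation of this fraction is $P(\phi(x))$. Taking $t$ to be a large multiple of $\sqrt{(\log n)/n}$ proves (b). □
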